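# Sparsified least squares from one rank-one inequality

Claude

*Autonomous unpublished manuscript*

## 1 Notation

Let $Y=\mathbf X\beta^*+\epsilon$, where the $n\times p$ matrix $\mathbf X$ has iid rows $\mathbf X_i$. Put $\Sigma=\mathbb E\mathbf X_i\mathbf X_i^T$ and $D=\operatorname{diag}(\Sigma)$. For $0<\theta\le1$, the sparsified design is

$$\widetilde{\mathbf X}=\mathbf X\circ Z,\qquad Z_{ij}\overset{iid}{\sim}\mathrm{Ber}(\theta),$$

where $\circ$ is the entrywise product. We take $\mathbf X$, $Z$ and $\epsilon$ to be independent, with $\mathbb E\epsilon=0$ and $\operatorname{Var}(\epsilon)=\sigma^2I$. Matrix norms are operator norms, and $\preceq$ is the semidefinite order.

The argument involves two matrices. One pairs the kept entries with themselves, and the other pairs them with the discarded entries:

$$\widehat A=\tfrac1n\widetilde{\mathbf X}^T\widetilde{\mathbf X},\qquad \widehat C=\tfrac1n\widetilde{\mathbf X}^T(\mathbf X-\widetilde{\mathbf X}).$$

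Computing entry by entry, their expectations are

$$A=\theta^2\Sigma+\theta(1-\theta)D,\qquad C=\theta(1-\theta)(\Sigma-D). \tag{1}$$

The diagonal term in $A$ is the familiar ridge effect of dropout and zero imputation (see e.g. [WWL, ABDS]). Fix $0<\delta<1$ and set

$$\ell=\log(p/\delta),\qquad \nu=\lambda_{\min}(A),\qquad \gamma=m\sqrt{\frac{2\ell}{n\nu}},\qquad \eta=m\sqrt{\frac{8\|\Sigma\|\ell}{n}}.$$

**Assumption.** Throughout, $\|\mathbf X_i\|\le m$ almost surely, $\nu>0$, and $\gamma<1$.

This $\gamma$ is the one in the source note [S]. The condition $\gamma<1$ is implicit there, since its least squares bounds divide by $1-\gamma$.

The main result of [S] is its Theorem 8, which bounds the bias and variance of least squares on $\widetilde{\mathbf X}$. We prove it with explicit constants in Section 5. The rescaled and ridge versions, Theorems 4–7 of [S], follow in Section 6.

The proof in [S] invokes three matrix concentration theorems: the rectangular Bernstein inequality, a covariance estimation theorem, and the Chernoff inequality. The usual proofs of these rest on Lieb's concavity theorem or the Golden–Thompson inequality. We assume none of these results. Placing the kept and discarded parts of a row side by side reduces everything to sums of rank-one matrices $vv^T$. Such sums are controlled by a single inequality, which we prove by one-variable calculus.

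## 2 Decomposition

The estimator is $\widetilde\beta=(\widetilde{\mathbf X}^T\widetilde{\mathbf X})^{-1}\widetilde{\mathbf X}^TY$. Since $\frac1n\widetilde{\mathbf X}^T\mathbf X=\widehat A+\widehat C$, whenever $\widehat A$ is invertible we have

$$\widetilde\beta-\beta^*=\widehat A^{-1}\widehat C\beta^*+\tfrac1n\widehat A^{-1}\widetilde{\mathbf X}^T\epsilon .$$

Averaging over the noise alone gives

$$\mathbb E_\epsilon\|\widetilde\beta-\beta^*\|^2=\underbrace{\|\widehat A^{-1}\widehat C\beta^*\|^2}_{\text{squared bias}}+\underbrace{\tfrac{\sigma^2}{n}\operatorname{tr}\widehat A^{-1}}_{\text{variance}} . \tag{2}$$

It therefore suffices to bound $\widehat A$ from below and $\|\widehat C\|$ from above. The probabilities in the bounds on (2) refer to $(\mathbf X,Z)$.

## 3 Bias

We start with two facts about the trace exponential.

**Lemma 1.** *For symmetric matrices $B,H$, a vector $v$ with $\|v\|\le1$, and any real $t$,*

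$$\operatorname{tr}e^{B+tvv^T}\le\operatorname{tr}e^B+(e^t-1)\,v^Te^Bv, \tag{3}$$

$$\operatorname{tr}e^B+\operatorname{tr}(He^B)\le\operatorname{tr}e^{B+H}. \tag{4}$$

**N.B.** Both facts are classical. Inequality (4) is the tangent-line inequality for the convex function $\operatorname{tr}\exp$. For a unit vector $v$, (3) is the rank-one case of Golden–Thompson (see e.g. [FT]). The proof below bounds a derivative by the function itself, a device also found in Bach's self-concordant analysis [B].

*Proof.* Let $B_s=B+svv^T$ and $g(s)=v^Te^{B_s}v$. The derivative of the matrix exponential is $\frac{d}{ds}e^{B_s}=\int_0^1e^{rB_s}vv^Te^{(1-r)B_s}\,dr$. Hence

$$\frac d{ds}\operatorname{tr}e^{B_s}=g(s),\qquad g'(s)=\int_0^1\big(v^Te^{rB_s}v\big)\big(v^Te^{(1-r)B_s}v\big)\,dr .$$

In an eigenbasis of $B_s$, with eigenvalues $b_j$, Hölder's inequality gives

$$v^Te^{rB_s}v=\sum_jv_j^2e^{rb_j}\le g(s)^r\|v\|^{2(1-r)}\le g(s)^r\qquad(0<r<1).$$

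So $g'\le g$, which means that $e^{-s}g(s)$ is nonincreasing. Thus $g(s)\le e^sg(0)$ for $s\ge0$, and $g(s)\ge e^sg(0)$ for $s\le0$. For either sign of $t$ it follows that $\int_0^tg(s)\,ds\le(e^t-1)g(0)$, which is (3).

For (4), take an orthonormal eigenbasis $u_j$ of $B$, with eigenvalues $a_j$. By Jensen's inequality,

$$u_j^Te^{B+H}u_j\ge e^{a_j+u_j^THu_j}\ge e^{a_j}(1+u_j^THu_j).$$

Now sum over $j$. □

The next lemma is our only concentration inequality.

**Lemma 2.** *Let $v_1,\dots,v_n\in\mathbb R^d$ be iid with $\|v_i\|\le m$. Put $\widehat M=\frac1n\sum_iv_iv_i^T$ and $M=\mathbb E\widehat M$. For each real $t$ and each $L>0$, with probability at least $1-de^{-L}$,*

$$t\widehat M\preceq(e^t-1)M+\frac{m^2L}{n}I. \tag{5}$$

**N.B.** The statement is a known form of the matrix Chernoff bound. It follows from Lieb's theorem by the arguments of Tropp [T1, T2]. The use of the trace exponential is due to Ahlswede and Winter [AW], and the deterministic correction inside the exponent comes from Oliveira [O]. Oliveira's paper is the closest elementary treatment. It bounds $\|\widehat M-M\|$ using the general Golden–Thompson inequality, symmetrization, and a self-bounding estimate for the moment generating function. Here Lemma 1 suffices.

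*Proof.* Rescale so that $m=1$, and put $\phi=e^t-1$. For any fixed symmetric $B$, (3) followed by (4) gives

$$\mathbb E\operatorname{tr}e^{B+tv_kv_k^T}\le\operatorname{tr}e^B+\phi\operatorname{tr}(Me^B)\le\operatorname{tr}e^{B+\phi M}.$$

Let $S_k=\sum_{i\le k}(tv_iv_i^T-\phi M)$. Condition on $v_1,\dots,v_{k-1}$ and take $B=S_{k-1}-\phi M$ to get $\mathbb E\operatorname{tr}e^{S_k}\le\mathbb E\operatorname{tr}e^{S_{k-1}}$. Since $S_0=0$, we have $\mathbb E\operatorname{tr}e^{S_n}\le d$. Markov's inequality then gives

$$\mathbb P(\lambda_{\max}(S_n)>L)\le\mathbb P(\operatorname{tr}e^{S_n}>e^L)\le de^{-L}.$$

The inequality $S_n\preceq LI$ is (5). □

Applied to the kept entries, Lemma 2 bounds $\widehat A$ from below.

**Lemma 3.** *With probability at least $1-\delta$, we have $\widehat A\succeq(1-\gamma)\nu I$.*

*Proof.* Use Lemma 2 with $v_i=\widetilde{\mathbf X}_i$, $t=-\gamma$ and $L=\ell$. We have $m^2\ell/n=\gamma^2\nu/2$ and $e^{-\gamma}-1\le-\gamma+\gamma^2/2$. Dividing (5) by $-\gamma$ gives

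$$\widehat A\succeq\Big(1-\frac\gamma2\Big)A-\frac{\gamma\nu}{2}I\succeq(1-\gamma)\nu I. \qquad\square$$

Applied to the kept and discarded entries together, it controls both fluctuations at once. This uses the standard observation that a cross-covariance is a block of a joint covariance. It costs nothing here, because the two parts of a row have disjoint supports.

**Lemma 4.** *With probability at least $1-2\delta$, we have $\|\widehat C-C\|\le\eta$ and $\|\widehat A-A\|\le\sqrt\theta\,\eta$.*

*Proof.* We may assume $\delta\le1/2$. Define

$$v_i=\begin{pmatrix}\widetilde{\mathbf X}_i\\ \sqrt\theta\,(\mathbf X_i-\widetilde{\mathbf X}_i)\end{pmatrix}\in\mathbb R^{2p},\qquad\text{so that}\qquad \widehat M=\begin{pmatrix}\widehat A&\sqrt\theta\,\widehat C\\ \sqrt\theta\,\widehat C^T&*\end{pmatrix}.$$

Since the supports are disjoint, $\|v_i\|\le\|\mathbf X_i\|\le m$.

For $a,b\in\mathbb R^p$ we have $\langle v_i,(a,b)\rangle=\langle\mathbf X_i,w\rangle$, where $w=Z_i\circ a+\sqrt\theta\,(\mathbf 1-Z_i)\circ b$ is independent of $\mathbf X_i$. Therefore

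$$\mathbb E\langle v_i,(a,b)\rangle^2\le\|\Sigma\|\,\mathbb E\|w\|^2=\theta\|\Sigma\|\big(\|a\|^2+(1-\theta)\|b\|^2\big).$$

Thus $M\preceq KI$ with $K=\theta\|\Sigma\|$. As $A$ is a diagonal block of $M$, we also have $\nu\le K$, and so

$$\tau:=m\sqrt{\frac{2\ell}{nK}}\le\gamma<1 .$$

Use Lemma 2 with $L=2\ell$ and $t=\pm\tau$. The total failure probability is at most $4pe^{-2\ell}=4\delta^2/p\le2\delta$. Since $e^t-1\le t+t^2$ for $|t|\le1$, inequality (5) gives

$$\pm\tau(\widehat M-M)\preceq\tau^2M+\tau^2KI\preceq2\tau^2KI .$$

Hence $\|\widehat M-M\|\le2\tau K=\sqrt\theta\,\eta$. The norm of a block is at most the norm of the whole matrix, so both claims follow. □

### 3.1 Putting this together

On the events of Lemmas 3 and 4 we have $\|\widehat A^{-1}\widehat C\|\le(\eta+\|C\|)/((1-\gamma)\nu)$. Substituting $C$ from (1) proves the bias bound.

**Theorem 5.** *Under the Assumption, with probability at least $1-3\delta$, simultaneously for all $\beta^*$,*

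$$\|\widehat A^{-1}\widehat C\beta^*\|\le\frac{\eta+\theta(1-\theta)\|\Sigma-D\|}{(1-\gamma)\nu}\,\|\beta^*\|. \tag{6}$$

## 4 Variance

**Theorem 6.** *Under the Assumption, with probability at least $1-\delta$,*

$$\frac{\sigma^2}{n}\operatorname{tr}\widehat A^{-1}\le\frac{\sigma^2p}{n(1-\gamma)\nu}. \tag{7}$$

*Proof.* On the event of Lemma 3, each of the $p$ eigenvalues of $\widehat A$ is at least $(1-\gamma)\nu$. □

## 5 Linear Regression Result

Specializing to unit diagonal gives the main theorem.

**Theorem 7** ([S, Theorem 8], with constants). *Suppose that $\|\mathbf X_i\|\le m$, $\operatorname{diag}(\Sigma)=I$ and $\gamma<1$, and write $\rho=\theta\lambda_{\min}(\Sigma)+1-\theta>0$. With probability at least $1-3\delta$, the matrix $\widetilde{\mathbf X}^T\widetilde{\mathbf X}$ is invertible and*

$$\begin{aligned}\big\|(\widetilde{\mathbf X}^T\widetilde{\mathbf X})^{-1}\widetilde{\mathbf X}^T\mathbf X\beta^*-\beta^*\big\|^2\le{}&\frac{16\,m^2\|\Sigma\|\log(p/\delta)}{n\,\theta^2(1-\gamma)^2\rho^2}\,\|\beta^*\|^2\\&+\frac{2(1-\theta)^2\max\{(\lambda_{\max}(\Sigma)-1)^2,(1-\lambda_{\min}(\Sigma))^2\}}{(1-\gamma)^2\rho^2}\,\|\beta^*\|^2,\end{aligned} \tag{8}$$

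$$\mathbb E_\epsilon\big\|(\widetilde{\mathbf X}^T\widetilde{\mathbf X})^{-1}\widetilde{\mathbf X}^T\epsilon\big\|^2\le\frac{\sigma^2p}{n}\cdot\frac1{(1-\gamma)\big(\theta^2\lambda_{\min}(\Sigma)+\theta(1-\theta)\big)}. \tag{9}$$

*The bound (9) alone holds with probability at least $1-\delta$.*

*Proof.* When $D=I$ we have $\nu=\theta\rho$ and $\|\Sigma-D\|=\max\{\lambda_{\max}(\Sigma)-1,\,1-\lambda_{\min}(\Sigma)\}$. Squaring (6) and using $(x+y)^2\le2x^2+2y^2$ gives (8). The bound (9) is (7), which holds on the event of Lemma 3 already used for (6). □

**N.B.** Taking $m=O(\sqrt p)$ gives the two $O_P$ terms of [S], with the same powers of $\theta$. The display (80)–(81) in [S] omits the squares on its left side and on its last $\|\beta^*\|$. We have restored them, as the wording and proof of that theorem require. The constants in (8) are absolute, so $\theta$ may depend on $n$ and $p$ in any way that keeps $\gamma<1$, that is, $n\theta\rho>2m^2\log(p/\delta)$.

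## 6 Ridge Regression

The same two events also cover the rescaled design $\mathring{\mathbf X}=\widetilde{\mathbf X}/\theta$, with $D$ again arbitrary. For $\lambda\ge0$ let

$$\widehat\beta_\lambda=\big(\tfrac1n\mathring{\mathbf X}^T\mathring{\mathbf X}+\lambda I\big)^{-1}\tfrac1n\mathring{\mathbf X}^TY,\qquad \Lambda=(1-\gamma)\,\lambda_{\min}\big(\Sigma+\tfrac{1-\theta}{\theta}D\big)+\lambda .$$

**Theorem 8.** *Under the Assumption, with probability at least $1-3\delta$,*

$$\mathbb E_\epsilon\|\widehat\beta_\lambda-\beta^*\|^2\le\left(\frac{2\theta^{-3/2}\eta+\frac{1-\theta}{\theta}\|D\|+\lambda}{\Lambda}\right)^2\|\beta^*\|^2+\frac{\sigma^2p}{n\Lambda}. \tag{10}$$

*The first term bounds the squared bias. The second bounds the variance, and that bound alone holds with probability at least $1-\delta$.*

*Proof.* Put $R=(\widehat A+\theta^2\lambda I)^{-1}$. Lemma 3 gives $\|R\|\le1/(\theta^2\Lambda)$. Since $\widehat\beta_\lambda=\frac\theta nR\widetilde{\mathbf X}^TY$,

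$$\widehat\beta_\lambda-\beta^*=R\big(\theta\widehat C-(1-\theta)\widehat A-\theta^2\lambda I\big)\beta^*+\tfrac\theta nR\widetilde{\mathbf X}^T\epsilon .$$

By (1), $\theta C-(1-\theta)A=-\theta(1-\theta)D$. By Lemma 4, the matrix in parentheses therefore has norm at most

$$2\sqrt\theta\,\eta+\theta(1-\theta)\|D\|+\theta^2\lambda .$$

This gives the first term of (10). The variance is

$$\frac{\sigma^2\theta^2}{n}\operatorname{tr}(R\widehat AR)\le\frac{\sigma^2\theta^2}{n}\operatorname{tr}R\le\frac{\sigma^2p}{n\Lambda}. \qquad\square$$

**N.B.** For $m=O(\sqrt p)$, this yields Theorem 7 of [S], and the case $\lambda=0$ yields its Theorems 4–6. When $\lambda>0$, the condition $\gamma<1$ can be weakened to $\Lambda>0$ and $2m^2\ell\le n\theta\|\Sigma\|$. Indeed, Lemma 3 is trivial for $\gamma\ge1$, and Lemma 4 needs only $\tau\le1$. A sample size condition of this kind is also used in [S], at its equation (28). For another elementary analysis of ridge regression, see Mourtada and Rosasco [MR]. They bound the expected prediction risk of a well-specified model, whereas the bounds here hold with high probability for the masked design.
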